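# Comparison with the Optimal Tree: Concentration at the Standard Error of the Winner

Claude

*Autonomous unpublished manuscript*

### Abstract

Kim (1996) proposed choosing a final regression tree by comparing smaller trees with the tree of least test-set risk, using the standard error of the risk difference. That tree is selected by the same test set, and thresholds that protect all comparisons at once grow with the number of trees. For any finite family of jointly normal risk differences, we prove that Borell's inequality remains true, up to a polynomial factor, when both its centering and its scale are evaluated at the standard error of the winner. An analogue with universal constants holds for bounded losses at every sample size. It follows that Kim's rule needs no correction for the number of trees, provided that the response is bounded, its conditional variance is bounded below, and the leaves have at least logarithmic size. For independent normal split gains, the best of all subtrees obeys a chi bound determined by its shape. For i.i.d. sub-Gaussian errors and somewhat larger leaves, the worst-case limiting probability that threshold $c$ gives too large a tree is exactly $\exp(-c^2/2)$.

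**Key Words:** CART; Final tree; Gaussian isoperimetry; Prediction risk; Self-normalization.

## 1. INTRODUCTION

A regression tree splits the regressor space recursively and predicts by averaging within each leaf. CART (Breiman, Friedman, Olshen, and Stone (1984)) grows a large tree, prunes it into a nested sequence, and estimates the prediction risk of each member. The member with the smallest estimate is the *optimal tree*. CART then steps back to the smallest tree within one standard error of it, the *final tree*.

Kim (1996) argued that the relevant standard error is that of the difference between the two risks. He analysed a single split and suggested thresholds from the standard normal curve. Yates, Richards, and Brook (2021) proposed a related rule for general model selection. With more than two trees, however, the optimal tree has won a competition judged by the very data that enter the statistic. What threshold does the statistic then need?

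One established approach is to protect many comparisons simultaneously, as in Hansen, Lunde, and Nason (2011), Spokoiny and Willrich (2019), and Lei (2020). No fixed threshold can do this. Even for a normal random walk, the largest of $K$ standardized sums has order $\sqrt{\log\log K}$ (Darling and Erdős (1956)), and unequal step variances can raise it to $\sqrt{\log K}$. Ratio-type concentration inequalities pay a similar price through a union bound over variance scales (Giné and Koltchinskii (2006)). Other approaches change the procedure. Takatsu and Kuchibhotla (2025) select and test on separate samples, while Andrews, Kitagawa, and McCloskey (2024) and Neufeld, Gao, and Witten (2022) use truncated normal laws given the selection.

In this paper we show that comparison with the winner pays nothing for the number of variance scales. It pays only for the richness of the family at the winner's own scale. Theorem 3.1 proves this for normal vectors with arbitrary means and covariances, with the optimal exponent. Theorem 3.2 proves it for arbitrary bounded losses. Deviation bounds for a convex function divided by its own gradient are known (see Adamczak and Strzelecki (2019)), but they are centered at a global median or mean. Here the centering is also localized, at a random radius. Deng, Han, and Zhang (2021) use a related normalization by a data-selected length in isotonic regression.

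We then specialize to trees. Theorem 3.3 identifies the least favourable means for the best of all subtrees when the split gains are independent and normal. Theorems 3.4 and 3.5 treat Kim's unmodified statistic, under conditions on the noise and the leaf sizes. All results on trees concern the test-set method.

Section 2 fixes notation, section 3 states and discusses the results, and section 4 concludes. Appendix 1 proves the general inequalities and Appendix 2 proves the results on the final tree.

## 2. NOTATION

We observe $N$ independent copies of $(X,Y)$ with $X\in\mathbb R^p$. They are divided into a learning set of size $N_0$ and a test set of size $N_1$, where $0<\delta_1<N_0/N_1<\delta_2<\infty$. The loss $L$ is squared error, $R(d)$ is the average test loss of a rule $d$, and $\hat V$ is the test-set sample variance. Put $f(x)=E(Y\mid X=x)$.

A *pruning sequence* is any sequence of strictly nested, axis-parallel trees built from the learning set, numbered $0,\dots,K$ by increasing size. The rule $d_k$ predicts by the learning-set mean in each leaf of tree $k$. Every leaf contains at least $m\ge1$ learning cases, so $K<N$. Let

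$$G_{jk}=N_1\{R(d_j)-R(d_k)\},\qquad \hat s_{jk}^2=N_1\hat V(L(d_j)-L(d_k)).$$

The optimal tree $\hat k$ minimizes $R(d_k)$, and $G_{j\hat k}/\hat s_{j\hat k}$ is Kim's statistic $\sqrt{N_1}IR_{dif}$. The final tree with threshold $c>0$ is

$$\tilde k=\min\{j: G_{j\hat k}\le c\,\hat s_{j\hat k}\}.$$

Since $\tilde k\le\hat k$,

$$\tilde k>j\quad\Longrightarrow\quad \hat k>j\ \text{ and }\ G_{j\hat k}=\max_kG_{jk}>c\,\hat s_{j\hat k}.\tag{2.1}$$

This leads to the following general setting. Let $G_1,\dots,G_K$ be random *gains*, with means $\mu_k$ and standard deviations $\sigma_k>0$. Let $\hat k$ maximize $G_k$, and let $\mu^*$ be any number with $\mu^*\ge\max_k\mu_k$. For gains over a truly best rule we may take $\mu^*=0$. The *local width* is

$$w(r)=E\max\Big\{0,\ \max_{k:\,\sigma_k\le r}(G_k-\mu_k)\Big\},\qquad r\ge0.$$

It does not depend on the means. An empty maximum is $-\infty$.

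## 3. MAIN RESULTS AND DISCUSSION

For normal gains and a fixed $r$, Borell's (1975) inequality says that $\max_{\sigma_k\le r}G_k-\mu^*$ exceeds $w(r)+xr$ with probability at most $e^{-x^2/2}$. Our first theorem lets the winner choose $r$.

**Theorem 3.1** Let $G_1,\dots,G_K$ be jointly normal, with any means and covariances. Then, for $x\ge2$,

$$P\{G_{\hat k}-\mu^*>w(\sigma_{\hat k})+x\sigma_{\hat k}\}\le5x^5e^{-x^2/2}.\tag{3.1}$$

**Proof.** See Appendix 1.

The right side involves neither $K$ nor the range of the variances. The case $K=1$ shows that the coefficient $1/2$ in the exponent cannot be increased. The theorem determines the threshold needed by any normal family, up to an additive constant depending only on the level.

**Corollary 3.1** Fix the covariance matrix in Theorem 3.1. Let $D=\max_{r>0}w(r)/r$, and let $\pi(c)$ be the supremum of $P(G_{\hat k}>c\sigma_{\hat k})$ over all nonpositive mean vectors. Then

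$$\pi(D+x)\le5x^5e^{-x^2/2}\quad(x\ge2),\qquad \pi(D-x)\ge1-e^{-x^2/2}\quad(0<x\le D).$$

**Proof.** The first bound follows from (3.1). For the second, take $r$ attaining $D$. Set $\mu_k=0$ when $\sigma_k\le r$, send the other means to $-\infty$, and apply the lower-tail form of Borell's inequality. ∎

**Example 3.1** Suppose that the normal sequence $0,G_1,\dots,G_K$ has nonnegatively correlated increments. Then $\operatorname{Var}(G_k-G_l)\le|\sigma_k^2-\sigma_l^2|$. The Sudakov–Fernique comparison with Brownian motion gives $D\le\sqrt{2/\pi}$. Thus one threshold serves all such sequences, of every length.

**Example 3.2** Let $G_k=2^k(\zeta_k-a)$, where $a>0$ and the $\zeta_k$ are independent standard normal variables. Here $w(r)\le r$. Yet $\max_kG_k/\sigma_k\to\infty$ as $K\to\infty$, so (3.1) fails for general data-dependent indices. Also $\zeta_{\hat k}>a$ with probability tending to one. Taking $a$ large shows that $\mu^*$ cannot be replaced by $\mu_{\hat k}$.

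Normality is not essential to the phenomenon.

**Theorem 3.2** Let $G_k=\sum_{i=1}^ng_k(Z_i)$, where the $Z_i$ are i.i.d. and $g_k$ takes values in an interval of length $b_k$. For $t>0$, put

$$V_k=\sigma_k^2+\sum_{i=1}^n\{g_k(Z_i)-Eg_k(Z_1)\}^2,\qquad s_k=\sqrt{V_k}+b_k\sqrt t.$$

There is a universal constant $C$ such that

$$P\{G_{\hat k}-\mu^*>2w(s_{\hat k})+C\sqrt t\,s_{\hat k}\}\le6e^{-t}.$$

**Proof.** See Appendix 1.

For trees we can be more exact. Fix a subtree of the grown tree. The remaining splits form a rooted forest. Enlargements of the subtree correspond to the *admissible* sets $S$ of splits, those containing all ancestors in the forest of their members. The empty set is admissible.

The changes in the fitted rule caused by different splits are orthogonal on the learning set. Suppose that the leaves receive the same proportions of test and learning cases, and that the errors are i.i.d. normal. Given the learning set and the test regressors, the gain of $S$ is then a sum of independent normal gains, one for each split. Maximizing it is the reduced-error pruning of Quinlan (1987).

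Call $v\in S$ a *tip* if it has no child in $S$. Let $\nu(S)$ be the number of tips, where a tip is counted twice if it has a parent in $S$ and is that parent's only child in $S$.

**Theorem 3.3** Attach independent normal variables $\xi_v$, with any means and positive variances, to a finite rooted forest. Let $G(S)=\sum_{v\in S}\xi_v$ have standard deviation $\sigma(S)$. Let $\hat S$ maximize $G$ over the admissible sets, and let $\mu^*=\max_SEG(S)$ over the same sets. For every nonempty admissible $S$ and every $c>0$,

$$P\{G(S)-\mu^*>c\sigma(S)\mid\hat S=S\}\le P^0\{G(S)>c\sigma(S)\mid\hat S=S\}\le P(\chi^2_{\nu(S)}>c^2),$$

where $P^0$ is the law with all means zero. In particular, if the forest is a path of any length,

$$P\{G(\hat S)-\mu^*>c\sigma(\hat S)\}\le e^{-c^2/2}.\tag{3.2}$$

**Proof.** See Appendix 1.

The search may involve exponentially many subtrees, but only the tips of the selected one contribute degrees of freedom.

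We now return to the statistic as it is actually computed, with random regressors and estimated standard errors. The next theorem allows any regression function and heteroscedastic errors. The norm is that of $L^2$ under the law of $X$.

**Theorem 3.4** Suppose that $|Y|\le1$ and $\operatorname{Var}(Y\mid X)\ge v>0$. For any pruning sequence, let $k^\circ$ be the smallest minimizer of $\|d_k-f\|$. There is a constant $C$, depending only on $v,\delta_1,\delta_2$, such that the following hold whenever $t\ge1$ and $m\ge C(p\log N+t)$.

(a) If $c\ge C\sqrt t$, then $P(\tilde k>k^\circ)\le7e^{-t}$.

(b) For every $c>0$ and $0<\alpha<1$, with probability at least $1-\alpha-e^{-t}$,

$$\|d_{\tilde k}-f\|\le\min_k\|d_k-f\|+C(c+\alpha^{-1})N_1^{-1/2}.$$

**Proof.** See Appendix 2.

Thus a threshold independent of $K$ rarely gives a tree larger than the best one, and it loses little accuracy. Part (b) is in the spirit of Kneip's (1994) bound for ordered smoothers. With identically distributed errors, the exact threshold can be found.

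**Theorem 3.5** Let $Y=f(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has a fixed, centered, nondegenerate sub-Gaussian law. The function $f$, the dimension $p$, the law of $X$ and the pruning sequence may vary with $N$, subject to $m/(p\log^3N)\to\infty$. Let $k^*$ be the smallest minimizer of $\sum\{d_k(X_i)-f(X_i)\}^2$, summed over the test set. Then, for every $c>0$,

$$\limsup_{N\to\infty}P(\tilde k>k^*)\le e^{-c^2/2}.$$

No smaller bound holds for all such models, pruning sequences and ratio bounds $\delta_1,\delta_2$.

**Proof.** See Appendix 2.

Table 3.1 evaluates the bound at the four thresholds considered by Kim and at the 5% threshold. The examples that approach the bound have many trees and a learning set much larger than the test set.

**Table 3.1.** Probability of too large a final tree in the setting of Theorem 3.5

| Threshold $c$ | 1 | 1.65 | 1.96 | 2.33 | 2.45 |
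|---|---|---|---|---|---|
| Normal upper tail | 0.159 | 0.049 | 0.025 | 0.010 | 0.007 |
| Limiting worst case | 0.607 | 0.256 | 0.146 | 0.066 | 0.050 |

## 4. CONCLUDING REMARKS

Standardizing the difference from the winner has a property that simultaneous comparison lacks. Its threshold depends on the local width of the family and not on the number of scales that the family spans. Under the conditions of Theorem 3.4, the width of a pruning sequence is at most a constant times the radius, so a fixed threshold suffices. Under those of Theorem 3.5, the threshold for level $\alpha$ is $\sqrt{2\log(1/\alpha)}$ rather than the normal percentile.

We have not optimized the factor $5x^5$, and the constants in Theorems 3.2 and 3.4 are not numerical. Very small leaves and $V$-fold cross-validation are not covered by Theorems 3.4 and 3.5.

## APPENDIX 1

In the first two proofs we subtract $\mu^*$ from every gain. This changes neither $\hat k$ nor $w$, so we assume $\mu^*=0$ and $\mu_k\le0$. Write $F=\max_kG_k$.

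**Proof of Theorem 3.1.** Represent each $G_k$ as an affine, $\sigma_k$-Lipschitz function of a standard normal vector. We use the following isoperimetric inequality (Bakry and Ledoux (1996), Caffarelli (2000)). If $Q$ is the standard normal law conditioned on a convex set of positive probability, and the sets $B,B'$ are at distance at least $h$, then

$$Q(B)\le\Phi\big(\Phi^{-1}(1-Q(B'))-h\big).$$

Since $\Phi(-s-h)\le e^{-h^2/2}\Phi(-s)$ for $s,h\ge0$, this gives

$$Q(B')\ge\tfrac12\quad\Longrightarrow\quad Q(B)\le e^{-h^2/2}\{1-Q(B')\}.\tag{A.1}$$

*Step 1: a grid of levels.* Let $b(r)=w(r)+xr$ and, for $u>0$, let $r(u)=\sup\{r:b(r)\le u\}$. The function $w$ is nondecreasing and vanishes near zero. Hence $r(u)$ is nondecreasing, $0<r(u)\le u/x$, and $r(u-y)\ge r(u)-y/x$ for $0<y<u$.

Fix $u_0>0$, and define $r_i=r(u_i)$ and $u_{i+1}=u_i-r_i/x$. The $u_i$ are positive and decrease to zero, and $r_{i+1}\ge(1-x^{-2})r_i$. Put $M=\lceil2x^2\log x\rceil\le x^3$ and $h=x-2/x$. Summing a geometric series gives $u_i-u_{i+M}\ge(x-1/x)r_i$, that is,

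$$u_{i+1}-u_{i+M}\ge hr_i.\tag{A.2}$$

Define

$$F_i=\max\{G_k:b(\sigma_k)\le u_i\},\qquad B_i=\{F\le u_i,\ F_i>u_{i+1}\}.$$

On the event in (3.1) we have $F>b(\sigma_{\hat k})>0$. The part of that event with $F\le u_0$ is therefore covered by the $B_i$.

*Step 2: two bounds for $P(B_i)$.* We may ignore the $i$ for which $F_i$ is an empty maximum. Otherwise $F_i$ is $r_i$-Lipschitz. Let $r'$ be the largest $\sigma_k$ occurring in it. Then $EF_i\le w(r')\le u_i-xr_i$. The last inequality is immediate if $r'=r_i$, and otherwise follows by letting $r\uparrow r_i$ in $b(r)\le u_i$. Borell's inequality gives

$$P(B_i)\le e^{-(x-1/x)^2/2}\le\beta:=e^{1-x^2/2}.\tag{A.3}$$

The set $\{F\le u_i\}$ is convex and contains a neighbourhood of the origin. Call its probability $p_i>0$. By (A.2) and the Lipschitz property, $B_i$ is at distance at least $h$ from $\{F\le u_{i+M}\}$. So (A.1) gives

$$p_{i+M}\ge p_i/2\quad\Longrightarrow\quad P(B_i)\le e^{2-x^2/2}(p_i-p_{i+M}).\tag{A.4}$$

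*Step 3: summation.* Since $\sum_i(p_i-p_{i+M})\le M$, the indices covered by (A.4) contribute at most $Me^{2-x^2/2}$.

List the other indices in one residue class modulo $M$ as $i_0<i_1<\cdots$. Then $p_{i_{l+1}}\le p_{i_l+M}<p_{i_l}/2$, so $P(B_{i_l})\le p_{i_l}\le2^{-l}$. By (A.3), this class contributes at most

$$\sum_{l\ge0}\min(2^{-l},\beta)\le\beta\{\log_2(1/\beta)+2\}\le\beta x^2.$$

The total is at most $x^3(e^2+ex^2)e^{-x^2/2}\le5x^5e^{-x^2/2}$. Let $u_0\to\infty$. ∎

**Lemma A.1** In the setting of Theorem 3.2 there is a universal $C_0\ge1$ such that, with $\lambda=2C_0\sqrt t$ and for any $a_k\in(-\infty,\infty]$,

$$P(G_k\le a_k\text{ for all }k)\;P(G_k>a_k+\lambda s_k\text{ for some }k)\le e^{-2t}.$$

**Proof.** Suppose first that the law $Q$ of $Z_1$ has finite support $\Omega$. For $z\in\Omega^n$ and a probability measure $\gamma$ on $\Omega^n$, put

$$q_i(y)=\frac{\gamma\{z':z_i'=y,\ z_i'\ne z_i\}}{Q\{y\}},\qquad \Psi(\gamma,z)=\sum_i\int\min(q_i^2,q_i)\,dQ.$$

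Let $\Psi(A,z)$ be the infimum over $\gamma$ supported on $A$. Talagrand (1996, Theorem 4.2; see also Panchenko (2001)) proves that

$$E\exp\{\Psi(A,Z)/C_0\}\le1/P(A)$$

for a universal $C_0$. His cost function is within constant factors of $\min(q^2,q)$.

Take $A=\{G_k\le a_k\text{ for all }k\}$. For $\gamma$ supported on $A$,

$$G_k(z)-a_k\le\sum_i\int\{g_k(z_i)-g_k(y)\}q_i(y)\,dQ(y)\le\sqrt{V_k\Psi(\gamma,z)}+b_k\Psi(\gamma,z).$$

Here we used Cauchy–Schwarz where $q_i\le1$ and boundedness where $q_i>1$. Thus $\Psi(A,z)<2C_0t$ implies $G_k(z)\le a_k+\lambda s_k$ for all $k$. Markov's inequality finishes the finite case.

In general, round each $g_k$ down to a multiple of $\eta$ and replace $b_k$ by $b_k+\eta$. This enlarges the first event. Let $\eta\downarrow0$ and apply Fatou's lemma to the second. ∎

**Proof of Theorem 3.2.** Put $\delta=e^{-t}$, $u(r)=2w(r)+\lambda r$, and

$$B=\{F>2w(s_{\hat k})+2\lambda s_{\hat k}\}.$$

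By Markov's inequality, $\max_{\sigma_k\le r}G_k\le2w(r)$ with probability at least $1/2$. Apply Lemma A.1 with $a_k=2w(r)$ when $\sigma_k\le r$, and $a_k=\infty$ otherwise. Since $\sigma_k\le s_k$,

$$P\{s_{\hat k}\le r,\ F>u(r)\}\le2\delta^2.\tag{A.5}$$

On $B\cap\{s_{\hat k}\ge r\}$ we have $G_{\hat k}>u(r)+\lambda s_{\hat k}$. A second use of the lemma gives

$$P\{F\le u(r)\}\,P(B,\ s_{\hat k}\ge r)\le\delta^2.\tag{A.6}$$

Let $r_0=\inf\{r>0:P\{F\le u(r)\}\ge\delta\}$, which is finite. Letting $r\uparrow r_0$ in (A.5) gives $P(s_{\hat k}<r_0)\le\delta+2\delta^2$. Taking $r=r_0$ gives $P(B,\ s_{\hat k}=r_0)\le2\delta^2$. Both events are empty if $r_0=0$. Letting $r\downarrow r_0$ in (A.6) gives $P(B,\ s_{\hat k}>r_0)\le\delta$. Hence $P(B)\le6\delta$. ∎

For laws with densities $q,q'$, write $Q\preceq Q'$ if $q(x)q'(y)\ge q(y)q'(x)$ whenever $x<y$. This is the likelihood ratio order, which is transitive and implies the stochastic order. Among log-concave laws it is preserved by convolution, and $Q\preceq Q+a$ for every translation by $a\ge0$ (Shaked and Shanthikumar (2007), section 1.C). Directly from the definition, it is also preserved when $Q$ is conditioned on $(a,\infty)$ and $Q'$ on $(a',\infty)$ with $a\le a'$. All laws below are log-concave.

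Write $[Q]_+$ for $Q$ conditioned on $(0,\infty)$, and $H(a,s)$ for the law of $\sqrt{s\chi_a^2}$. Clearly $H(a,s)\preceq H(a',s)$ when $a\le a'$.

**Lemma A.2** (i) For $a,b\ge1$, $H(a,s)*H(b,t)\preceq H(a+b,s+t)$.

(ii) For $a\ge2$, $[H(a,s)*N(0,t)]_+\preceq H(a,s+t)$.

**Proof.** In (i), the ratio of the left density to the right at $x>0$ is proportional to

$$\int_0^1y^{a-1}(1-y)^{b-1}\exp\Big[-\frac{x^2}2\Big\{\frac{y^2}s+\frac{(1-y)^2}t-\frac1{s+t}\Big\}\Big]dy.$$

The expression in braces is nonnegative, so the ratio is nonincreasing.

In (ii), completing the square shows that the ratio is proportional to $E(\kappa+\omega\zeta/x)_+^{a-1}$, where $\kappa=s/(s+t)$, $\omega^2=st/(s+t)$ and $\zeta\sim N(0,1)$. The function $y\mapsto E(\kappa+y\zeta)_+^{a-1}$ is convex and even, so this ratio is nonincreasing too. ∎

**Proof of Theorem 3.3.** For $v\in S$, let $T_v$ be the sum of $\xi$ over $v$ and its descendants in $S$. Up to a null set, $\hat S=S$ holds exactly when

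1. $T_v>0$ for all $v\in S$, and
2. $G(S'\setminus S)\le0$ for all admissible $S'\supset S$.

Necessity is clear. For sufficiency, take any admissible $S'$. Then $S\setminus S'$ is a disjoint union of branches of $S$, and $S\cup S'$ is admissible, so $G(S')\le G(S)$.

Condition 2 is independent of the variables in $S$ and may be dropped from the conditioning. Let $Q_v$ be the law of $T_v$ given condition 1 at $v$ and its descendants. If $v$ has children $v_1,\dots,v_l$ in $S$, then

$$Q_v=[N(E\xi_v,\operatorname{Var}\xi_v)*Q_{v_1}*\cdots*Q_{v_l}]_+.$$

The law of $G(S)$ given $\hat S=S$ is the convolution of the $Q_v$ over the roots of $S$. Let $Q_v^0$ be the corresponding laws with zero means.

Define $a_v=\max(0,E\xi_v+\sum_ia_{v_i})$. We claim that $Q_v\preceq Q_v^0+a_v$. Assume this for the children. The convolution inside the brackets is then dominated by its zero-mean version shifted by $E\xi_v+\sum_ia_{v_i}$, and hence by that version shifted by $a_v$. Conditioning the first law on $(0,\infty)$ and the last on $(a_v,\infty)$ proves the claim.

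The sum of the $a_v$ over the roots is the largest mean of an admissible subset of $S$, and so is at most $\mu^*$. This proves the first inequality.

At a tip, $Q_v^0=H(1,\operatorname{Var}\xi_v)$. Set $\nu_v=1$ there, and $\nu_v=\max(2,\sum_i\nu_{v_i})$ elsewhere. Induction with Lemma A.2 gives $Q_v^0\preceq H(\nu_v,\operatorname{Var}T_v)$. The maximum adds one exactly when the only child of $v$ is a tip, so the $\nu_v$ of the roots sum to $\nu(S)$. Lemma A.2(i) gives the second inequality. On a path $\nu(S)\le2$, which yields (3.2). ∎

## APPENDIX 2

Here $C$ denotes constants that may change from line to line. They depend only on $\delta_1,\delta_2$ and on $v$ or the law of $\epsilon$. The letter $A$ ranges over the leaves of the largest tree. Let $P_X,P_0,P_1$ be the true, learning-set and test-set laws of $X$. Put $n_A=N_1P_1(A)$ and $\bar n_A=N_1P_0(A)$.

**Lemma A.3** For a suitable $C$, let $\theta=C\{(p\log N+t)/m\}^{1/2}$, and suppose that $\theta\le1/2$. The event $\Omega_0$ that $|P_X(A)/P_0(A)-1|\le\theta/2$ for all leaves fails with probability at most $e^{-t}/(3N)$. Given a learning set in $\Omega_0$, the same failure bound holds for the event $\Omega_1$ that $|n_A/\bar n_A-1|\le\theta$ for all leaves.

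**Proof.** Boxes have VC dimension $2p$. Put $\eta=(p\log N+t)/N_0$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi (2005), Theorem 5.1), with the stated probability all boxes $B$ satisfy

$$|P_X(B)-P_0(B)|\le C\{\sqrt{P_0(B)\eta}+\eta\}.$$

Now use $P_0(A)\ge m/N_0$. For $\Omega_1$, apply Chernoff's bound to each of the at most $N$ binomial counts $n_A$. ∎

For a reference tree $j$, let $h_k=d_k-d_j$ and $\rho_k^2=\sum_A\bar n_Ah_k(A)^2$. Then

$$\|h_k\|_\infty\le C\rho_k/\sqrt m.\tag{A.7}$$

Take independent standard normal variables $\zeta_A$ and put

$$W_k=\sum_Ah_k(A)\sqrt{\bar n_A}\,\zeta_A.$$

The $d_k$ are projections onto nested subspaces, so their increments are orthogonal under $P_0$. On either side of $j$, therefore, $W_k$ has the law of Brownian motion at the times $\rho_k^2$. Repeated rules are listed only once below.

**Proof of Theorem 3.4.** Condition on a learning set in $\Omega_0$ and take $j=k^\circ$. The gain $G_k=G_{jk}$ is the test-set sum of $g_k=h_k(2Y-d_j-d_k)$, and $\mu_k\le0$. We have $|g_k|\le4|h_k|$. Conditioning on $X$ gives $\sigma_k^2\ge4vN_1\|h_k\|^2\ge2v\rho_k^2$. By (A.7), we may take $b_k\le C\sigma_k/\sqrt m$.

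The loss is 4-Lipschitz in the prediction. We apply symmetrization, contraction, comparison of random signs with normal variables, and contraction again (Ledoux and Talagrand (1991), chapters 4 and 6). This gives

$$E\max_{\rho_k\le r}|G_k-\mu_k|\le C\,E\max_A(n_A/\bar n_A)^{1/2}\;E\max_{\rho_k\le r}|W_k|\le Cr.\tag{A.8}$$

The last step uses $n_A/\bar n_A\le3/2$ on $\Omega_1$ and $n_A/\bar n_A\le N$ always. Consequently $w(r)\le Cr$.

(a) We have

$$\hat s_{jk}^2\ge\sum_i(g_k(X_i,Y_i)-Eg_k)^2-(G_k-\mu_k)^2/N_1.$$

By Chernoff's bound, the sum falls below $\sigma_k^2/2$ with probability at most $\exp(-\sigma_k^2/8b_k^2)$. By Hoeffding's bound, the subtracted term exceeds $\sigma_k^2/4$ with probability at most $2\exp(-\sigma_k^2/2b_k^2)$. So $\hat s_{jk}\ge\sigma_k/2$ for all $k$, outside an event of probability at most $3Ne^{-m/C}\le e^{-t}/3$.

On $\Omega_1$ we have $V_k\le C\rho_k^2$. Since $t\le m$, this gives $s_k\le C\sigma_k$. Outside the exceptional events, (2.1) now shows that $\tilde k>j$ implies $G_{\hat k}>cs_{\hat k}/C$. If $c$ is a large enough multiple of $\sqrt t$, Theorem 3.2 bounds the probability of this by $6e^{-t}$. The exceptional events add at most $e^{-t}$.

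(b) Put $\Delta_k=\sqrt{N_1}\|d_k-f\|$. Then $\mu_k=\Delta_j^2-\Delta_k^2$ and $\rho_k\le3\Delta_k$. For any $a>0$, apply (A.8) to $\{\Delta_k\le a\}$ and to the shells $\{2^{l-1}a<\Delta_k\le2^la\}$, $l\ge1$. Summing gives

$$E\max_k\frac{|G_k-\mu_k|}{a+\Delta_k^2/a}\le C.$$

Take $\lambda=C'(c+\alpha^{-1})$ with $C'$ large, and $a=\Delta_j+4\lambda$. With probability at least $1-\alpha$ this maximum is at most $\lambda$.

On $\Omega_1$ we have $\hat s_{kl}\le C(\Delta_k+\Delta_l)$. Writing $\Delta=\max(\Delta_{\hat k},\Delta_{\tilde k})$, we obtain $G_{\hat k}\ge0$ and $G_{\tilde k}\ge-c\hat s_{\tilde k\hat k}\ge-\lambda\Delta$. Therefore

$$\Delta^2-\Delta_j^2\le\lambda(a+\Delta^2/a+\Delta).$$

Since $\lambda\le a/4$ and $\Delta_j\le a$, this forces $\Delta\le2a$. Substituting back gives $\Delta^2\le\Delta_j^2+7\lambda a\le(\Delta_j+6\lambda)^2$. ∎

**Proof of Theorem 3.5.** Use Lemma A.3 with $t=\log N$, so that $\theta=o(1/\log N)$. Condition on the learning set and the test regressors, within $\Omega_0\cap\Omega_1$. All estimates below are uniform in the conditioning values. With $j=k^*$ and $k>j$,

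$$G_k=G_{jk}=\mu_k+2\sum_Ah_k(A)U_A,\qquad\mu_k\le0,$$

where $U_A$ is the sum of the test errors in $A$. Let $\sigma_\epsilon^2=\operatorname{Var}\epsilon$, $G_k'=\mu_k+2\sigma_\epsilon W_k$ and $\tau_k=2\sigma_\epsilon\rho_k$.

*The numerator.* By Komlós, Major, and Tusnády (1976), the pairs $(U_A,\zeta_A)$ can be constructed independently over the leaves so that, for $y>0$,

$$P\{|U_A-\sigma_\epsilon\sqrt{n_A}\zeta_A|>C\log n_A+y\}\le Ce^{-y/C}.$$

The variables $U_A/\sqrt{\bar n_A}-\sigma_\epsilon\zeta_A$ are then independent and centered. Their sub-exponential norms are at most $C(m^{-1/2}\log m+\theta)=o(1/\log N)$. Bernstein's inequality and a union bound give $\max_k|G_k-G_k'|/\tau_k=o_p(1)$.

*The denominator.* The vector of loss differences is $y+y'$, where $y_i=2h_k(X_i)\epsilon_i$ and $y'$ is nonrandom. Choose orthonormal $e_1,e_2$ whose span contains $y'$ and the constant vector. Then

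$$\hat s_{jk}^2\ge|y|^2-\langle y,e_1\rangle^2-\langle y,e_2\rangle^2.$$

Bernstein's inequality within each leaf gives $|y|^2=(1+o_p(1))\tau_k^2$ uniformly in $k$. By sub-Gaussianity and (A.7), the other terms are $\tau_k^2O_p(m^{-1}\log N)$, also uniformly.

Thus, for each fixed $\eta>0$, with probability tending to one,

$$|G_k-G_k'|\le\eta^2\tau_k\quad\text{and}\quad\hat s_{jk}\ge(1-\eta)\tau_k\qquad\text{for all }k>j.\tag{A.9}$$

*The change of winner.* Let $l$ maximize $G_k''=G_k'-(\eta+\eta^2)\tau_k$ over $k>j$. If $\tilde k>j$ and (A.9) holds, then

$$G_{\hat k}-\eta\tau_l\ge G_l''\ge G_{\hat k}''\ge G_{\hat k}-(\eta+2\eta^2)\tau_{\hat k}.$$

Hence $\tau_l\le(1+2\eta)\tau_{\hat k}$. For small $\eta$, (2.1) then gives

$$\frac{G_l''}{\tau_l}>c_\eta:=\frac{c(1-\eta)-\eta-2\eta^2}{1+2\eta}>0.$$

The sequence $G''$ has independent normal increments and nonpositive means. By (3.2), this event has probability at most $e^{-c_\eta^2/2}$. Let $N\to\infty$ and then $\eta\downarrow0$.

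*Sharpness.* Let $X$ be uniform on $\{1,\dots,J+1\}$, with $f=0$, $\epsilon\sim N(0,1)$ and $N_1/N_0\to\lambda>0$. Grow the tree by CART's greedy rule until each value has its own leaf. Then remove the weakest terminal split, one at a time. The leaves have size of order $N$, except on an event of vanishing probability, on which we use the root tree alone.

The normalized leaf means converge to independent standard normal variables, and the sequence of trees is locally constant at almost every limit point. Hence, jointly in $k$,

$$(G_{0k},\hat s_{0k})\ \Longrightarrow\ \big(2\sqrt\lambda\,W(t_k)-\lambda t_k,\ 2\sqrt{\lambda t_k}\big).$$

Here $W$ is a Brownian motion independent of $0=t_0<\cdots<t_J$, and $t_k$ is the limiting learning-set gain of tree $k$. The conditional mean of $G_{0k}$ converges to $-\lambda t_k$, so $P(k^*=0)\to1$.

Let $N\to\infty$ and then $\lambda\downarrow0$. The probability $P(\tilde k>k^*)$ tends to $P\{W(t_\kappa)>c\sqrt{t_\kappa}\}$, where $\kappa$ maximizes $W(t_k)$.

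Now $t_J\sim\chi_J^2$, and each $t_k-t_{k-1}$ is the square of one of at most $(J+1)^3$ standard normal contrasts between adjacent intervals. The mesh of the grid $t_k/t_J$ is therefore $O_p(J^{-1}\log J)$. As $J\to\infty$, Brownian scaling gives the limit $P\{W(T)>c\sqrt T\}$, where $T$ maximizes $W$ on $[0,1]$. Lévy's joint density of $(W(T),T)$ is

$$\frac{y\,e^{-y^2/2s}}{\pi s^{3/2}(1-s)^{1/2}},\qquad y>0,\ 0<s<1$$

(Karatzas and Shreve (1991), section 2.8). Integration over $y>c\sqrt s$ gives $e^{-c^2/2}$. ∎
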